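\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Conductance Fluctuations in the Circular Orthogonal and Unitary
Ensembles:\\ A Reduction to One Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Baranger--Mello formulas for the mean and
variance of the conductance of a two-lead cavity whose $S$ matrix is
drawn from the circular orthogonal or unitary ensemble. The variance is
the covariance of the two total reflections, and the channels of each
lead can be mixed without changing the reflection in the other. This
reduces the problem, exactly and for any numbers of modes, to the
variance of $|S_{11}|^2$. No general fourth-order average and no
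eigenvalue density is needed. For equal leads we add a separate,
self-contained derivation of the joint distribution of the transmission
eigenvalues.
\end{abstract}

\maketitle

Weak localization and conductance fluctuations are the two best known
signatures of phase coherence in a small conductor. For a chaotic cavity
without direct processes, both can be calculated from the hypothesis that
the $S$ matrix follows one of Dyson's circular ensembles. This theory is
due to Baranger and Mello \cite{BM} and to Jalabert, Pichard, and
Beenakker \cite{JPB}. The central result of Ref.~\cite{BM},
Eq.~(\ref{main}) below, gives the mean and variance of the conductance
for any number $N$ of modes per lead, and shows that both interference
effects have universal limits as $N\to\infty$.

Within random matrix theory there are two standard routes to this result.
The first, taken in Ref.~\cite{BM}, starts from the general average of a
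product of four matrix elements and sums it over channels. That average
is found by invariant integration \cite{MS,MB} or, equivalently, from the
Weingarten coefficients \cite{BB,Mat2}. The second route, due to Savin
and Sommers \cite{SS}, starts from the joint density of the transmission
eigenvalues and applies recursion relations for Selberg's integral; see
Ref.~\cite{FS} for a recent review. Either way, the work lies in
obtaining an object that holds much more information than the variance.

Here we avoid both objects. We write the variance as the covariance of
the total reflections in the two leads, as Brouwer and Rahav did in their
semiclassical theory \cite{BR}. Our observation is that, because the two
reflections have no channel in common, the familiar symmetry argument for
the \emph{mean} reflection applies to each factor of this covariance
separately. This fixes the dependence on the sizes of the leads, and it
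remains only to treat a lead with one channel. Afterwards we derive the
other exact result of Ref.~\cite{BM}, the distribution of the
transmission eigenvalues for equal leads. The two proofs are independent.

Let the leads carry $N_1\ge1$ and $N_2\ge1$ channels, and put
$M=N_1+N_2$. The $M\times M$ unitary scattering matrix and the
conductance in units of $e^2/h$ are
\begin{equation}
S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix},\qquad T=\Tr tt^\dagger ,
\label{defS}
\end{equation}
where $r$ is $N_1\times N_1$. The total reflections are
$R=\Tr rr^\dagger$ and $R'=\Tr r'r'^\dagger$. Since the columns and rows
of $S$ are unit vectors,
\begin{equation}
T=N_1-R=N_2-R' .
\label{flux}
\end{equation}

The circular unitary ensemble (CUE, $\beta=2$) is the probability measure
on unitary matrices that is invariant under $S\to VSV'$ for all unitary
$V,V'$. The circular orthogonal ensemble (COE, $\beta=1$) is the one on
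symmetric unitary matrices that is invariant under $S\to VSV^T$.
Equivalently, $S=U$ for the CUE and $S=U^TU$ for the COE, with $U$ a
Haar-distributed unitary matrix \cite{Dyson}. We abbreviate
\[
\delta=\delta_{1\beta},\qquad d_n=n(n+\delta),\qquad
\sigma_{ab}=|S_{ab}|^2 .
\]

We begin with the symmetry property on which the proof rests.
\emph{Let $\cA$ be a set of $n$ channels, let $a\in\cA$, and let $F$ be a
bounded function of the elements of $S$ that have both indices outside
$\cA$. Then}
\begin{equation}
\Big\langle F\sum_{b,c\in\cA}\sigma_{bc}\Big\rangle
=\frac{d_n}{d_1}\,\av{F\sigma_{aa}} .
\label{mix}
\end{equation}
Indeed, transformations that act only on the channels in $\cA$ change
neither $F$ nor the measure. For the CUE we may permute the rows and the
columns in $\cA$ independently, so all $n^2$ terms are equal. For the
COE, simultaneous permutations show that the diagonal terms have a common
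value $p$ and the off-diagonal terms a common value $q$. Mixing two
channels $a,b\in\cA$ by a $V$ whose $a$th row has entries
$1/\sqrt2$ and $e^{i\phi}/\sqrt2$ replaces $S_{aa}$ by
\[
\tfrac12\big(S_{aa}+2e^{i\phi}S_{ab}+e^{2i\phi}S_{bb}\big).
\]
Averaging the squared modulus over $\phi$ gives $p=(2p+4q)/4$. Thus
$p=2q$, the factor of two of coherent backscattering, and the sum is
$np+n(n-1)p/2=p\,d_n/d_1$. This proves Eq.~(\ref{mix}).

The mean follows by setting $F=1$. Equation~(\ref{mix}) then says that
the average reflection of a set of $n$ channels is proportional to $d_n$.
For $n=M$ this reflection equals $M$, so $\av{R}=M d_{N_1}/d_M$ and
\begin{equation}
\av{T}=N_1-\av{R}=\frac{N_1N_2}{M+\delta} .
\label{mean}
\end{equation}

For the variance we use both forms of Eq.~(\ref{flux}) at once. Applying
Eq.~(\ref{mix}) to the left lead with $F=R'-\av{R'}$, and then to the
right lead with $F=\sigma_{11}-\av{\sigma_{11}}$, we get
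\begin{align}
\var(T)=\cov(R,R')&=\frac{d_{N_1}}{d_1}\cov(\sigma_{11},R')\nonumber\\
&=\frac{d_{N_1}d_{N_2}}{d_1^2}\cov(\sigma_{11},\sigma_{MM}) .
\label{factor}
\end{align}
\emph{The last covariance does not depend on how the $M$ channels are
divided between the leads.} We may therefore eliminate it by comparing
with the division $N_1=1$, for which $T=1-\sigma_{11}$:
\begin{equation}
\var(T)=\frac{d_{N_1}d_{N_2}}{d_1\,d_{M-1}}\,\var(\sigma_{11}) .
\label{reduce}
\end{equation}

We already know that $\av{\sigma_{11}}=Md_1/d_M$, so only
$\av{\sigma_{11}^2}$ is missing. It involves a single random unit vector,
the first column $u$ of $U$, because $S_{11}=u_1$ for the CUE and
$S_{11}=\sum_j u_j^2$ for the COE. Write $u=z/|z|$, where
$z\in\mathbb{C}^M$ has density proportional to $e^{-|z|^2}$. The length
$|z|$ is independent of $u$, with
$\av{|z|^{2k}}=M(M+1)\cdots(M+k-1)$. Distinct monomials in the $z_j$ are
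orthogonal, and $\av{|z_j|^{2k}}=k!$. Hence
\[
\Big(\sum_j z_j^2\Big)^2=\sum_j z_j^4+2\sum_{j<k}z_j^2z_k^2
\]
has mean squared modulus $24M+16\binom M2=8M(M+2)$. Dividing this by
$\av{|z|^8}$, and $\av{|z_1|^4}=2$ by $\av{|z|^4}$, gives
\[
\av{\sigma_{11}^2}=
\begin{cases}
8/[(M+1)(M+3)], & \text{COE},\\
2/[M(M+1)], & \text{CUE}.
\end{cases}
\]
In both cases, then,
\[
\var(\sigma_{11})=\frac{(1+\delta)^2(M-1)}{(M+\delta)^2(M+1+2\delta)} ,
\]
and Eq.~(\ref{reduce}) becomes
\begin{equation}
\var(T)=\frac{(1+\delta)\,N_1(N_1+\delta)\,N_2(N_2+\delta)}
{(M-1+\delta)(M+\delta)^2(M+1+2\delta)} .
\label{var}
\end{equation}
Setting $N_1=N_2=N$ in Eqs.~(\ref{mean}) and (\ref{var}) completes the
proof of the theorem of Baranger and Mello: \emph{in the COE and the CUE,
for every $N\ge1$,}
\begin{subequations}
\label{main}
\begin{equation}
\av{T}-\frac N2=-\frac{\delta_{1\beta}\,N}{4N+2}
\;\to\;-\frac{\delta_{1\beta}}4 ,
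\end{equation}
\begin{equation}
\var(T)=
\begin{cases}
\dfrac{N(N+1)^2}{(2N+1)^2(2N+3)}\to\dfrac18, & \text{COE},\\[3mm]
\dfrac{N^2}{4(4N^2-1)}\to\dfrac1{16}, & \text{CUE},
\end{cases}
\end{equation}
\end{subequations}
\emph{the arrows denoting $N\to\infty$.}

Four remarks are in order.
(1) A direct evaluation of $\av{T^2}$ must distinguish pairs of elements
of $t$ that share two, one, or no channels, and the variance survives
only after terms of order $N^2$ cancel against $\av{T}^2$. An element of
$r$ never shares a channel with an element of $r'$. This is why
Eq.~(\ref{factor}) contains just one unknown, and why no system of
equations for fourth-order averages has to be set up.
(2) The factor of two between the limiting variances is the
backscattering factor $d_1=1+\delta$. For large $N$ one has
$\var(\sigma_{11})\sim d_1^2/(2N)^2$, and Eq.~(\ref{reduce}) turns this
into $\var(T)\to d_1/16$.
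(3) Unequal leads cost nothing extra; the freedom to move the division
between the leads is what drives the proof. Equations~(\ref{mean}) and
(\ref{var}) agree with the known formulas for that case \cite{SS}.
(4) Each ingredient has a history. The first equality in
Eq.~(\ref{factor}) is Eq.~(19) of Ref.~\cite{BR}, where it serves to
avoid trajectory encounters that touch the leads. The case $F=1$ of
Eq.~(\ref{mix}), and the device of mixing two channels, belong to the
method of invariant integration \cite{MS,MB}. The law of $S_{11}$ has
long been known \cite{PM}, and Matsumoto obtained all its COE moments by
an expansion in monomials like the one above \cite{Mat1}. What we have
not found in earlier work is the reduction in Eqs.~(\ref{factor}) and
(\ref{reduce}), which makes these simple facts sufficient.

We turn now to the full distribution of $T$, taking $N_1=N_2=N$ from here
on. It is determined by the joint density of the eigenvalues $\tau_a$ of
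$tt^\dagger$, which was found in Refs.~\cite{BM,JPB} from the metric on
the manifold of $S$ matrices. One can work instead with the block $r$
alone, which ranges over a flat space. The tools for this are classical
ones from multivariate statistics, and we claim no novelty for them
\cite{credit}. We include the argument so that this result too has a
complete proof here.

We first recall how Lebesgue measure behaves under $X\to W=X^\dagger X$,
for $M\times M$ matrices $X$ that are real ($\beta=1$) or complex
($\beta=2$). The maps $X\to Xg$ and $W\to g^\dagger Wg$ have Jacobians
$|\det g|^{\beta M}$ and $|\det g|^{\beta(M-1)+2}$. This is immediate for
positive diagonal $g$ and for orthogonal or unitary $g$, and these
generate all invertible $g$. Hence the image of $dX/|\det X|^{\beta M}$
and the measure $dW/(\det W)^{\beta(M-1)/2+1}$ are both invariant. The
action on positive definite matrices is transitive, so the two are
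proportional. This gives Wishart's rule: up to a constant,
\begin{equation}
dX\;\longrightarrow\;(\det W)^{\beta/2-1}\,dW .
\label{wishart}
\end{equation}

Now write $S=\tilde U^TU$, with $\tilde U=U$ for the COE and $\tilde U$
an independent copy of $U$ for the CUE. Let $Z$ be a complex $2N\times N$
matrix with density proportional to $e^{-\Tr Z^\dagger Z}$, and let
$\tilde Z$ be, correspondingly, $Z$ itself or an independent copy. By
unitary invariance, $Z(Z^\dagger Z)^{-1/2}$ is distributed as the first
$N$ columns of $U$. We may therefore take $r=A^{-1/2}BC^{-1/2}$, where
\[
W=\begin{pmatrix}A&B\\ B^\dagger&C\end{pmatrix}
=(\tilde Z^*,Z)^\dagger(\tilde Z^*,Z)
\]
and the star denotes complex conjugation. For the CUE we apply
Eq.~(\ref{wishart}) to the complex matrix $X=(\tilde Z^*,Z)$. For the COE
we apply it to the real matrix $X=(\mathrm{Re}\,Z,\mathrm{Im}\,Z)$. In
that case $(Z^*,Z)=XK$ with $K$ fixed and invertible, and congruence by
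$K$ maps the real symmetric matrices linearly onto the Hermitian $W$ with
$A=C^*$ and $B=B^T$; both spaces have real dimension $N(2N+1)$. In either
ensemble, the density of $W$ on $W>0$ is thus proportional to
\[
(\det W)^{\beta/2-1}\,e^{-\beta(\Tr A+\Tr C)/2} .
\]
At fixed $A,C>0$, the block $B$ is linear in $r$, the condition $W>0$
means $r^\dagger r<1$, and
$\det W=\det A\,\det C\,\det(1-r^\dagger r)$. Integrating over $A$ and
$C$ shows that $r$ has density
\begin{equation}
P(r)\propto\det(1-r^\dagger r)^{\beta/2-1},\qquad r^\dagger r<1,
\label{Pr}
\end{equation}
on the complex symmetric matrices (COE) or on all complex matrices (CUE).

To pass to eigenvalues, use the singular value decomposition
$r=-v_1\rho\,v_3$, with $v_1,v_3$ unitary and $\rho$ diagonal. For
symmetric $r$ one can choose $v_3=v_1^T$ (Takagi's factorization
\cite{HJ}). Since $r^\dagger r+t^\dagger t=1$, we have
$\rho_a^2=1-\tau_a$. Almost surely the $\rho_a$ are distinct and lie in
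$(0,1)$. Once they are ordered, the decomposition is unique up to a
diagonal matrix of phases (signs for the COE) moved between $v_1$ and
$v_3$. In terms of the anti-Hermitian differentials
$\xi=v_1^\dagger dv_1$ and $\eta=dv_3\,v_3^\dagger$, the Hermitian and
anti-Hermitian parts of $-v_1^\dagger\,dr\,v_3^\dagger$ have elements
\begin{gather*}
\delta_{ab}\,d\rho_a+\tfrac12(\rho_b-\rho_a)(\xi-\eta)_{ab},\\
\tfrac12(\rho_b+\rho_a)(\xi+\eta)_{ab} .
\end{gather*}
For $a<b$, each of $(\xi\pm\eta)_{ab}$ has $\beta$ real components,
because $\eta=\xi^T$ for the COE. On the diagonal, $(\xi+\eta)_{aa}$ has
one, while $(\xi-\eta)_{aa}$ is the redundant phase for the CUE and
vanishes for the COE. The Jacobian matrix is therefore diagonal, with
determinant proportional to
$\prod_{a<b}|\rho_a^2-\rho_b^2|^\beta\prod_c\rho_c$. Using
$2\rho_c\,d\rho_c=-d\tau_c$ and Eq.~(\ref{Pr}), we conclude that
\emph{for equal leads the joint density on $(0,1)^N$ is}
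\begin{equation}
P_\beta(\{\tau\})=C_\beta\prod_{a<b}|\tau_a-\tau_b|^\beta
\prod_c\tau_c^{\beta/2-1},
\label{joint}
\end{equation}
where $\beta=1,2$ and $C_\beta$ is a normalization constant.

The remaining degrees of freedom of $S$ are fixed by symmetry. Put
$\tau=1-\rho^2$, $v_2=t\,v_3^\dagger\tau^{-1/2}$, and
$v_4=\tau^{-1/2}v_1^\dagger t'$. These last two matrices are unitary,
because $t^\dagger t=1-r^\dagger r$ and $t't'^\dagger=1-rr^\dagger$, and
$v_4=v_2^T$ for the COE. The relation $r^\dagger t'+t^\dagger r'=0$ gives
$r'=v_2\rho\,v_4$, so we have the usual polar form
\[
S=\begin{pmatrix}v_1&0\\0&v_2\end{pmatrix}
\begin{pmatrix}-\sqrt{1-\tau}&\sqrt\tau\\ \sqrt\tau&\sqrt{1-\tau}
\end{pmatrix}
\begin{pmatrix}v_3&0\\0&v_4\end{pmatrix}.
\]
The law of $S$ is unchanged if we multiply it on the two sides by
block-diagonal Haar unitaries, chosen independently for the CUE and as
transposes of each other for the COE. Hence $v_1,\dots,v_4$ (for the COE,
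$v_1$ and $v_2$) may be taken Haar distributed, independent of one
another and of $\tau$. This is the product form of the invariant measure
given in Ref.~\cite{BM}.

The distribution of $T=\sum_a\tau_a$ is a marginal of Eq.~(\ref{joint}).
The case $N=1$ offers a check of one half of this paper against the
other. The density of $T$ is then $1/(2\sqrt T)$ for the COE and $1$ for
the CUE. The means are $1/3$ and $1/2$ and the variances are $4/45$ and
$1/12$, as Eq.~(\ref{main}) requires.

To summarize, the exact mean and variance of the conductance in the COE
and the CUE, and with them the universal limits, follow from flux
conservation, the freedom to mix the channels of each lead, and one
moment of a random unit vector. The distribution of the transmission
eigenvalues, derived above for equal leads, plays no part in that
argument. Throughout we have taken the circular ensembles as the
hypothesis. Whether they describe a given billiard, a question studied
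numerically in Ref.~\cite{BM}, is a separate matter, as is the effect of
direct processes, which break the invariance used here.

\begin{thebibliography}{99}

\bibitem{BM}
H. U. Baranger and P. A. Mello, Phys. Rev. Lett. \textbf{73}, 142 (1994);
arXiv:cond-mat/9403056.

\bibitem{JPB}
R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett.
\textbf{27}, 255 (1994).

\bibitem{MS}
P. A. Mello and T. H. Seligman, Nucl. Phys. A \textbf{344}, 489 (1980);
P. A. Mello, J. Phys. A \textbf{23}, 4061 (1990).

\bibitem{MB}
P. A. Mello and H. U. Baranger, arXiv:cond-mat/9812225, Sec.~4.1.

\bibitem{BB}
P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. \textbf{37}, 4904
(1996).

\bibitem{Mat2}
S. Matsumoto, arXiv:1109.2409.

\bibitem{SS}
D. V. Savin and H.-J. Sommers, Phys. Rev. B \textbf{73}, 081307(R)
(2006).

\bibitem{FS}
Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957, Sec.~3.2.

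\bibitem{BR}
P. W. Brouwer and S. Rahav, Phys. Rev. B \textbf{74}, 075322 (2006);
arXiv:cond-mat/0512095.

\bibitem{Dyson}
F. J. Dyson, J. Math. Phys. \textbf{3}, 140 (1962).

\bibitem{PM}
P. Pereyra and P. A. Mello, J. Phys. A \textbf{16}, 237 (1983).

\bibitem{Mat1}
S. Matsumoto, arXiv:1104.3614, Theorem~3.2.

\bibitem{credit}
The law of a diagonal block of a COE matrix, Eq.~(\ref{Pr}), goes back to
W. A. Friedman and P. A. Mello, J. Phys. A \textbf{18}, 425 (1985).
Wishart matrices were used for blocks of Haar matrices by B. Collins,
Probab. Theory Relat. Fields \textbf{133}, 315 (2005), and by
P. J. Forrester, J. Phys. A \textbf{39}, 6861 (2006), who treats the COE
by the metric method. The singular values of $A^{-1/2}BC^{-1/2}$ are
Hotelling's sample canonical correlations. For $\tilde Z=Z$ their law is
known from tests for complex structure; see S. A. Andersson,
H. K. Br{\o}ns, and S. T. Jensen, Ann. Statist. \textbf{11}, 392 (1983),
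and F. Chatelain, N. Le Bihan, and J. H. Manton, arXiv:1904.12810.

\bibitem{HJ}
R. A. Horn and C. R. Johnson, \emph{Matrix Analysis} (Cambridge
University Press, Cambridge, 1985), Sec.~4.4: every complex symmetric
matrix can be written $v\rho v^T$, with $v$ unitary and $\rho$ diagonal
and nonnegative.

\end{thebibliography}

\end{document}
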